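# A Sharp Accuracy Threshold for the Limit of Regularized Self-Play in Long Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

KLENT is a search-free self-play method based on Kullback–Leibler and entropy regularization. In every finite-length game it converges to a logit equilibrium whose temperature is the entropy coefficient $\alpha$. This work determines how accurately the value of that limit can be found with a number of simulator evaluations polynomial in the game length. For outcomes in $[-1,1]$, the threshold is the Curie–Weiss magnetization $m(\alpha)$, the largest solution of $m=\tanh(m/\alpha)$. Every larger error is attainable by nested rollouts, and every smaller error requires exponentially many evaluations. In particular, arbitrary accuracy is attainable exactly when $\alpha\ge1$. The same critical temperature governs the update rule. For $\alpha>1$, after a game-independent warm-up, it converges at a rate independent of the game. For $\alpha<1$, it can need a number of updates proportional to the game length.

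## 1. Introduction

Ota et al. (2026) showed that a regularized policy update, KLENT, learns board games without look-ahead search and often with fewer simulator evaluations than AlphaZero. They also proved by backward induction that it converges in every finite-length game. Their guarantee for normal-form games requires strong enough regularization, but this one holds for all $\alpha>0$.

Backward induction visits the whole game, so it does not explain whether regularization saves any work. At infinite temperature the limit is random play, whose value plain rollouts can estimate. As the temperature tends to zero its value tends to the minimax value, which needs exponential search. This suggests a question: *At a fixed temperature, how much of the limit of regularized self-play can be computed without exponential search?*

We answer it at every temperature. Let

$$m(\alpha)=\max\{m\ge0:\ m=\tanh(m/\alpha)\}.$$

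This number vanishes exactly when $\alpha\ge1$. Our contributions are the following.

> 1. Estimating the limit value within $\varepsilon$ takes polynomially many simulator evaluations if $\varepsilon>m(\alpha)$, and exponentially many if $\varepsilon<m(\alpha)$.
> 2. The Boltzmann backup preserves a bound on the Fisher–Rao error exactly when that bound is at least $2\arcsin m(\alpha)$.
> 3. The number of KLENT updates can be made independent of the game for $\alpha>1$. For $\alpha<1$, it grows at least linearly with the length in the worst case.

These are worst-case results. The lower bound on evaluations applies to every algorithm, including those that use neural networks, but it does not rule out efficient learning of a particular board game.

## 2. Problem Setting

A game is a finite acyclic graph of states with root $s_0$, in which every play has at most $T$ moves. A terminal state has an outcome $r(s)\in[-1,1]$. A nonterminal state has at most $b$ actions, and action $a$ leads to the state $sa$. Its type $\sigma(s)$ is $+1$ for the maximizer, $-1$ for the minimizer, and $0$ for chance.

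Let $\mu(\cdot|s)$ be uniform at player states and equal to the transition law at chance states. We write $\mathbb E_s$ for expectation over $a\sim\mu(\cdot|s)$.

For a joint policy $\pi$, let $V^\pi(s)$ be the expected outcome, so that the mover's action value is $Q^\pi(s,a)=\sigma(s)V^\pi(sa)$. The KLENT update, with exact action values and KL coefficient $\beta\ge0$, is

$$\pi_{n+1}(a|s)\propto\exp\left(\frac{Q^{\pi_n}(s,a)+\beta\log\pi_n(a|s)}{\alpha+\beta}\right).\tag{1}$$

Its limit satisfies $\pi\propto\exp(Q^\pi/\alpha)$. This is the logit agent quantal response equilibrium of McKelvey and Palfrey (1998). Its value $V_\alpha$ equals $r$ at terminal states and otherwise obeys the *Boltzmann backup*

$$V_\alpha(s)=\frac{\mathbb E_s\big[V_\alpha(sa)\,e^{\sigma(s)V_\alpha(sa)/\alpha}\big]}{\mathbb E_s\big[e^{\sigma(s)V_\alpha(sa)/\alpha}\big]}.\tag{2}$$

One *simulator evaluation* at $s$ returns $r(s)$ if $s$ is terminal. Otherwise it returns $\sigma(s)$, the successors, and $\mu(\cdot|s)$. An *$\varepsilon$-estimator* is a randomized algorithm that receives $s_0,b,T$ and, in every game, outputs a number within $\varepsilon$ of $V_\alpha(s_0)$ with probability at least $2/3$.

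## 3. Related Work

### 3.1 Regularized Policy Optimization

Update (1) is magnetic mirror descent with a uniform magnet. Sokota et al. (2023) proved linear convergence of that method in normal form and sequence form, and observed convergence empirically with action values. The finite-length theorem of Ota et al. (2026) gives no rate in terms of the length.

The backup (2) can expand sup-norm distances (Littman, 1996), and it can have several fixed points in a discounted problem (Asadi and Littman, 2017). We identify a metric in which its expansion has an exact threshold. The Curie–Weiss equation is familiar from logit models of coordination (Brock and Durlauf, 2001). Here it measures the complexity of zero-sum games, each of which has a unique logit equilibrium.

### 3.2 Planning with a Simulator

Sparse sampling has cost exponential in the horizon (Kearns, Mansour and Singh, 2000), and exponential cost is unavoidable for minimax trees (Saks and Wigderson, 1986). The closest algorithm to ours is SmoothCruiser (Grill et al., 2019), from which we take the idea of sampling a linearized backup. It requires discounting and a backup with nonnegative gradient. Our games are undiscounted, and the gradient of (2) can have negative entries whenever $\alpha<2$.

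Polynomial dependence on the horizon is known for optimal stopping at fixed accuracy (Goldberg and Chen, 2018) and for a class of iterated nested expectations (Beck, Jentzen and Kruse, 2020). We know of no earlier such bound, or accuracy threshold, for (2). The transition is analogous to the computational threshold of the hard-core model (Weitz, 2006; Sly, 2010).

Our proofs adapt several classical ideas: the extension formula of McShane (1934), changes of measure for BMO martingales (Kazamaki, 1994), the splitting of terminal data into small pieces (Tevzadze, 2008), and signal restoration (von Neumann, 1956). We prove the versions that we use.

## 4. Surrogate Rollouts

Our estimator replaces (2) by a stable recursion whose solution stays near $V_\alpha$ at every depth. Section 4.1 changes coordinates, Section 4.2 describes the new recursion, and Section 4.3 solves it by rollouts.

### 4.1 Angular Coordinates

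Fix $m(\alpha)<\varepsilon<1$. For $M\in(0,1)$, the condition $M>m(\alpha)$ is equivalent to $M/\alpha<\operatorname{artanh}M$. We can therefore choose $\theta\in(0,\pi/2)$ and $R>1$ such that $R\sin\theta<\varepsilon$ and $h=R/\alpha$ satisfies

$$h\sin\theta<\operatorname{artanh}(\sin\theta).\tag{3}$$

Write $V_\alpha(s)=R\sin x(s)$ with $|x(s)|\le X:=\arcsin(1/R)$. Then $\theta<X<\pi/2$. Define

$$K_\sigma(x,x')=\frac{\sin x'-\sin x}{\cos x}\,e^{\sigma h(\sin x'-\sin x)}.$$

By (2), for every $\xi\in(-\pi/2,\pi/2)$,

$$\mathbb E_sK_{\sigma(s)}(\xi,x(sa))\ \text{ has the sign of }\ x(s)-\xi.\tag{4}$$

### 4.2 The Surrogate Recursion

Let $\phi=X-\theta$ and $D=[-\phi,\phi]$. At a terminal state, let $\zeta(s)$ be the point of $D$ nearest to $x(s)$. Appendix B constructs three functions $k_\sigma$ on $D^2$ that do not depend on the game. They define the recursion

$$\mathbb E_s\,k_{\sigma(s)}(z^*(s),z^*(sa))=0,\qquad z^*=\zeta\ \text{ at terminal states}.\tag{5}$$

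Two properties make it useful. Its solution satisfies $|x-z^*|\le\theta$ everywhere. Moreover, $|\partial_2k_\sigma|\le-\partial_1k_\sigma$, so the linearized recursion can be sampled by a rollout with signs.

### 4.3 Algorithm

We introduce the terminal values in $J$ equal installments, where $J$ depends only on $\alpha$ and $\varepsilon$.

**Algorithm 1 (Surrogate rollouts).**

1. Set $z_0=0$.
2. For $j=0,\dots,J-1$, define
$$W_j(s,a)=\frac{\mu(a|s)\,\partial_2k_{\sigma(s)}(z_j(s),z_j(sa))}{\mathbb E_s\big[-\partial_1k_{\sigma(s)}(z_j(s),z_j(sa))\big]}.$$
Let $y_j=\zeta$ at terminal states and $y_j(s)=\sum_aW_j(s,a)y_j(sa)$ elsewhere. Set $z_{j+1}=z_j+y_j/J$.
3. Compute an estimate $\hat z$ of $z_J(s_0)$ and output $R\cos\theta\sin\hat z$.

These functions are evaluated only on demand. A rollout for $y_j$ takes action $a$ with probability $|W_j(s,a)|$, and with the remaining probability it stops and returns zero. At a terminal state it returns $\zeta$ times the product of the signs of the weights used. The weights are estimated recursively, so the nesting depth is $J$ for every game length.

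## 5. Theoretical Analysis

### 5.1 Number of Simulator Evaluations

**Theorem 5.1.** *Fix $\alpha>0$ and $\varepsilon>0$.*

*(i) If $\varepsilon>m(\alpha)$, there is an $\varepsilon$-estimator that uses at most $(2bT)^C$ simulator evaluations, where $C=C(\alpha,\varepsilon)$.*

*(ii) If $\varepsilon<m(\alpha)$, there are $b$ and $c>0$ such that every $\varepsilon$-estimator needs at least $2^{cT}$ evaluations for all large $T$. This holds for deterministic, alternating games with outcomes $\pm1$. If the simulator is given as a circuit, the estimation problem is PSPACE-hard.*

The proof is in Appendices A–D. For $\alpha\ge1$, applying (i) to the successors of a state also recovers the limit policy there to any fixed accuracy.

Below the critical temperature, the unavoidable error grows quickly. We have $m(\alpha)\sim\sqrt{3(1-\alpha)}$ as $\alpha\uparrow1$, and $m(1/2)\approx0.96$. At the value $\alpha=0.03$ used by Ota et al. for board games, $1-m(\alpha)<10^{-28}$. There, a polynomial budget gives essentially no better worst-case guarantee than the constant answer $0$.

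The threshold comes from the following property of a single backup. Recall that $|\arcsin v-\arcsin v'|$ is the Fisher–Rao distance between win/loss distributions with means $v$ and $v'$.

**Theorem 5.2.** *Let $\theta\in(0,\pi/2)$. The implication*

$$\max_a|\arcsin v_a-\arcsin v'_a|\le2\theta\ \Longrightarrow\ |\arcsin\mathcal B(v)-\arcsin\mathcal B(v')|\le2\theta$$

*holds for all backups $\mathcal B$ of the form (2) and all inputs in $[-1,1]$ if and only if $\sin\theta\ge m(\alpha)$. In particular, these backups are all Fisher–Rao non-expansions exactly when $\alpha\ge1$.*

### 5.2 Number of Policy Updates

We now return to update (1), started from the uniform policy.

**Theorem 5.3.**

*(i) Let $\alpha>1$, $\beta\ge0$ and $\frac{\beta+1}{\beta+\alpha}<\rho<1$. There are integers $J,N$, depending only on $\alpha,\beta,\rho$, with the following property. Use entropy coefficient $\alpha J/j$ in the $j$-th block of $N$ updates for $1\le j<J$, and use $\alpha$ afterwards. Then in every game,*

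$$\|V^{\pi_n}-V_\alpha\|_\infty\le\rho^{\,n-JN}\qquad(n\ge JN).$$

*(ii) Let $\alpha<1$. There are $b$ and $c>0$ and, for each large $T$, two deterministic win/loss games with the following property. For every schedule $\alpha_n\ge\alpha$, $\beta_n\ge0$ and every $n\le cT$, one of the two games has $|V^{\pi_n}(s_0)-V_\alpha(s_0)|\ge m(\alpha)/2$.*

Above the critical temperature, learning therefore need not move backward through the game one level at a time. The proof, in Appendices E and F, constructs a norm in which policy evaluation is locally almost non-expansive.

## 6. Conclusions

The worst-case accuracy with which a polynomial simulator budget determines the KLENT limit value is $m(\alpha)$. Its critical point, $\alpha=1$, also separates length-independent from length-dependent convergence of the update.

Our results have some limitations. The exponent in Theorem 5.1(i) depends on $\varepsilon$, and we do not propose Algorithm 1 as a practical method. The branching factor of the hard games depends on $\alpha$ and $\varepsilon$. We do not settle the boundary case $\varepsilon=m(\alpha)$, the number of updates at $\alpha=1$, or whether the warm-up can be removed.

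# Appendix

The letters $c,C$ denote positive constants that may change between lines and never depend on the game. For a function $g$ on nonterminal states, define

$$[g]_\pi=\max_s\ \mathbb E^\pi\Big[\sum_t|g(S_t)|\ \Big|\ S_0=s\Big],\qquad [g]=[g]_\mu,$$

where the sum runs over the nonterminal states of a play.

# Part I: The Accuracy Threshold

## A. The Backup in Angular Coordinates

Condition (3) remains true when $\theta$ increases. Writing $\sin\theta=\tanh t$ shows that it implies

$$h\cos\theta<t/\sinh t<1.\tag{6}$$

**Lemma A.1 (Comparison).** *Assume (3). Let $x_1,x_1',x_2,x_2'\in(-\pi/2,\pi/2)$ satisfy $x_1-x_2=2\theta$ and $|x_1'-x_2'|\le2\theta$. Then $K_\sigma(x_1,x_1')\le K_\sigma(x_2,x_2')$, with equality only if both sides vanish.*

*Proof.* We have $x_1'-x_1\le x_2'-x_2$. If zero lies between these differences, the claim follows from the signs. By the symmetry $K_{-\sigma}(-x,-x')=-K_\sigma(x,x')$, we may otherwise assume that both are positive.

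Let $u,l,v,w$ be the sines of $x_1,x_2,x_1',x_2'$, and write $x_1=z+\theta$, $x_2=z-\theta$. Since $\log(\cos x_2/\cos x_1)=2\operatorname{artanh}(\tan\theta\tan z)$, the inequality

$$\Lambda:=\log\frac{w-l}{v-u}-2\operatorname{artanh}(\tan\theta\tan z)\ >\ h\,|(w-l)-(v-u)|\tag{7}$$

implies the strict claim for every $\sigma$. The function $\log K_\sigma(x_2,x_2')$ is concave in $w$. It therefore suffices to prove (7) at the endpoints $x_2'=x_1'-2\theta$ and $x_2'=\min(x_1'+2\theta,\pi/2)$. Put $z'=(x_1'+x_2')/2$, $\bar z=(z+z')/2$ and $t=(z'-z)/2$.

*Case 1: $x_2'=x_1'-2\theta$.* Here $v-u=2\cos(\bar z+\theta)\sin t$ and $w-l=2\cos(\bar z-\theta)\sin t$. Since $\operatorname{artanh}'\ge1$,

$$\Lambda\ge2\tan\theta\,(\tan\bar z-\tan z)=\frac{2\tan\theta\sin t}{\cos\bar z\cos z}.$$

The right side of (7) is $4h\sin\theta\sin t\,|\sin\bar z|$. Its ratio to this lower bound is $h\cos\theta\,|\sin2\bar z|\cos z<1$, by (6).

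*Case 2: $x_2'=x_1'+2\theta\le\pi/2$.* Here $v-u=2\cos\bar z\sin(t-\theta)$ and $w-l=2\cos\bar z\sin(t+\theta)$, with $\theta<t<\pi/2$. The logarithm in (7) equals $2\operatorname{artanh}(\tan\theta\cot t)$, so

$$\Lambda\ge2\tan\theta\,(\cot t-\tan z)=\frac{2\tan\theta\cos\bar z}{\sin t\cos z}.$$

The right side of (7) is $4h\sin\theta\cos\bar z\cos t$. The ratio is now $h\cos\theta\sin2t\cos z<1$.

*Case 3: $w=1$ and $v\ge\cos2\theta$.* Now (7) reads $A>B(v)$, where

$$A=\operatorname{artanh}u-\operatorname{artanh}l-h(u-l),\qquad B(v)=\log\frac{v-u}{1-u}+h(1-v).$$

Put $M=\sin\theta$. The addition formula for $\tanh$, convexity of $\operatorname{artanh}$ on $[0,1)$, and (3) give

$$A=2\operatorname{artanh}\frac M{\cos z}-2hM\cos z>2hM\Big(\frac1{\cos z}-\cos z\Big)\ge2hM(M-u)^2.$$

The last step uses $(M-u)^2\le2(1-\cos z)\le1/\cos z-\cos z$.

The concave function $B$ attains its maximum at $v=1$, at $v=\cos2\theta$, or at an interior stationary point $v=u+1/h$. At the first point $B=0$, and the second is covered by Case 2.

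At the third point, put $d=h(1-v)\in(0,2hM^2)$. Then $B=d-\log(1+d)\le hM^2d$. By (6), $h(1-M)\le1/(1+M)$, and hence

$$h(M-u)=1+d-h(1-M)\ge d+M/2\ge\sqrt{2dM}.$$

Also, $x_2>-\pi/2$ gives $u>-\cos2\theta$. Thus $1<h(1-u)<2h\cos^2\theta<2/h$, so $h<2$. It follows that $(M-u)^2\ge dM/2$ and $A>hM^2d\ge B$. ∎

*Proof of sufficiency in Theorem 5.2.* By continuity, assume $\sin\theta>m(\alpha)$ and that all inputs lie in $(-1,1)$. Take $R=1$ and $h=1/\alpha$, and let $\xi=\arcsin\mathcal B(v')$. If $\xi+2\theta<\pi/2$, Lemma A.1 gives

$$\mathbb E_sK_\sigma(\xi+2\theta,\arcsin v_a)\le\mathbb E_sK_\sigma(\xi,\arcsin v_a')=0.$$

By (4), $\arcsin\mathcal B(v)\le\xi+2\theta$. This bound is trivial if $\xi+2\theta\ge\pi/2$. Exchanging $v$ and $v'$ finishes the proof. ∎

## B. Construction of the Surrogate

Fix $\sigma$ and drop it from the notation. For $p=(z,z')\in D^2$, write $\Delta=\Delta_p=z'-z$ and define

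$$\underline k(p)=\max_{|t|\le\theta}K(z+\theta,z'+t),\qquad \overline k(p)=\min_{|t|\le\theta}K(z-\theta,z'+t).$$

Both functions are continuous and have the sign of $\Delta$.

**Lemma B.1 (Stable surrogate).** *There are $k\in C^1(D^2)$ and $\gamma>0$ such that:*

*(a) $\underline k\le k\le\overline k$;*

*(b) $|\partial_2k|+\partial_1k\le-\gamma\Delta^2$;*

*(c) in the coordinates $(z,\Delta)$, $k$ is smooth for $\Delta\ne0$, and $|\partial_z^i\partial_\Delta^j(k-\Delta)|\le C|\Delta|^{2-j}$ for $i+j\le2$.*

*Proof.* **Step 1: A quadratic margin.** Order $D^2$ by declaring $p\succeq q$ when $|z_p'-z_q'|\le z_p-z_q$. We claim that, for some $c_0>0$,

$$\overline k(q)-\underline k(p)\ge c_0(\Delta_p^2+\Delta_q^2)\qquad(p\succeq q).\tag{8}$$

Put $x_1=z_p+\theta$, $x_2=z_q-\theta$ and $\theta'=(x_1-x_2)/2\in[\theta,X]$. Lemma A.1, applied with $\theta'$, shows that the left side of (8) is positive unless $\Delta_p=\Delta_q=0$. By compactness, it remains to treat the case where both are small.

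Uniformly for $|x|\le X$,

$$G(x,\Delta):=K(x,x+\Delta)=\Delta+H(x)\Delta^2+O(|\Delta|^3),\qquad H(x)=\sigma h\cos x-\tfrac12\tan x.$$

The function $K(x,\cdot)$ increases near $x$. Elsewhere it is bounded away from zero, with the sign of $x'-x$. For small increments we therefore have

$$\underline k(p)=G(x_1,\Delta_p),\qquad\overline k(q)=G(x_2,\Delta_q).\tag{9}$$

Let $\bar x=(x_1+x_2)/2$. Since $\cos x_1\cos x_2\le\cos^2\bar x\cos^2\theta'$,

$$H(x_2)-H(x_1)\ge\frac{\tan\theta'}{\cos^2\bar x}-2h\sin\theta'\,|\sin\bar x|\ge\tan\theta\,(1-h\cos\theta)>0.$$

Moreover, $\Delta_q\ge\Delta_p$, and $\partial_\Delta G\ge1/2$ near zero. The left side of (8) is thus at least $\frac12(\Delta_q-\Delta_p)+c\Delta_p^2$, which proves the claim.

**Step 2: A monotone envelope.** Define

$$F(q)=\max_{p\succeq q}\big(\underline k(p)+c_0\Delta_p^2\big).$$

This function is upper semicontinuous and nonincreasing in the order. By (8),

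$$\underline k+c_0\Delta^2\le F\le\overline k-c_0\Delta^2.$$

By (9), both $(\underline k-\Delta)/\Delta^2$ and $(\overline k-\Delta)/\Delta^2$ extend continuously to $D^2$. In particular, $F=\Delta+\Delta^2f(z,\Delta)$ with $f$ bounded.

**Step 3: Smoothing.** Let $\psi$ be a smooth probability density with compact support in $\{(\lambda,t):1-\eta<\lambda<1,\ |t|<(1-\lambda)\phi\}$. Set

$$\tilde k(z,z')=\iint\lambda^{-1}F(\lambda z+t,\lambda z'+t)\,\psi(\lambda,t)\,d\lambda\,dt.$$

The affine maps here send $D^2$ into itself and preserve the order, so $\tilde k$ is nonincreasing. For small $\eta$, uniform continuity of the two quotients in Step 2 gives

$$\underline k+\tfrac{c_0}2\Delta^2\le\tilde k\le\overline k-\tfrac{c_0}2\Delta^2.$$

Substituting $\xi=\lambda z+t$ and $\tau=\log(\lambda|\Delta|)$ yields

$$\frac{\tilde k-\Delta}{\Delta^2}=\iint f(\xi,e^\tau\operatorname{sgn}\Delta)\,\lambda^2\psi(\lambda,\xi-\lambda z)\,d\xi\,d\tau,\qquad\lambda=e^{\tau-\log|\Delta|}.$$

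This has bounded derivatives of each order in $(z,\log|\Delta|)$. Thus $\tilde k$ satisfies (c) and is $C^1$. Monotonicity in the directions $(1,\pm1)$ gives $|\partial_2\tilde k|+\partial_1\tilde k\le0$.

**Step 4: Strictness.** Let $k^\circ=\Delta-z\Delta^2/10$. Since $|z\Delta|<5$, we have $\partial_2k^\circ>0$ and $|\partial_2k^\circ|+\partial_1k^\circ=-\Delta^2/10$. For small $\omega>0$, the function $k=(1-\omega)\tilde k+\omega k^\circ$ has all three properties. ∎

By (b) and (c), the gradient $\nabla k$ is Lipschitz and

$$|\partial_2k-1|\le C|\Delta|,\qquad|\partial_1k+\partial_2k|\le C\Delta^2,\qquad-\partial_1k\ge c.\tag{10}$$

**Lemma B.2 (Tracking).** *Equation (5) has a $D$-valued solution $z^*$, and $|x-z^*|\le\theta$ at every state.*

*Proof.* Since $k$ has the sign of $\Delta$, the intermediate value theorem gives a solution state by state. The bound holds at terminal states. If it holds at the successors of $s$, then (a) gives

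$$\mathbb E_sK(z^*(s)+\theta,x(sa))\le0\le\mathbb E_sK(z^*(s)-\theta,x(sa)).$$

By (4), it holds at $s$. ∎

## C. Analysis of Algorithm 1

For a $D$-valued function $z$ on states, define its residual and its energy by

$$\mathcal Rz(s)=\mathbb E_s\,k_{\sigma(s)}(z(s),z(sa)),\qquad\mathcal Ez(s)=\mathbb E_s\big[(z(sa)-z(s))^2\big].$$

**Lemma C.1 (Energy bound).** $[\mathcal Ez]\le C(1+[\mathcal Rz])$.

*Proof.* We first show that, for a large constant $\lambda$,

$$e^{\lambda\Delta}-1\ge\lambda k+\Delta^2\quad\text{on }D^2.$$

Fix $C_0$ with $k\le\Delta+C_0\Delta^2$. For $\Delta\ge0$, use $e^t-1-t\ge t^2/2$. For $-1/(2C_0)\le\Delta<0$, use $e^t-1-t\ge t^2/(2+|t|)$. For smaller $\Delta$ we have $k\le-c$, so the right side is below $-1$ when $\lambda$ is large.

It follows that

$$\mathbb E_se^{\lambda z(sa)}-e^{\lambda z(s)}\ge c\,\mathcal Ez(s)-C|\mathcal Rz(s)|.$$

Sum along a play of $\mu$ and take expectations. The left side telescopes to at most $e^{\lambda\phi}$. ∎

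**Lemma C.2 (Stability).** *If $z=\zeta$ at terminal states, then $\|z-z^*\|_\infty\le C[\mathcal Rz]$.*

*Proof.* Take any $\eta>[\mathcal Rz]$. Let $P(s)\in[0,1]$ be the expected sum of $|\mathcal Rz|/\eta$ along a play of $\mu$ from $s$. Put $Y=A+3P-P^2$ for a constant $A>0$, and let primes denote values at $sa$.

Let $(k_1,k_2)$ be the gradient of $k$ at any point of $D^2$. By (b) and (10), for large $A$,

$$\begin{aligned}|k_2|Y'+k_1Y&\le(Y'-Y)+C|\Delta||Y'-Y|-\gamma A\Delta^2\\&\le(Y'-Y)+\tfrac19(Y'-Y)^2\\&\le(3-2P)(P'-P).\end{aligned}$$

The last step uses $|Y'-Y|\le3|P'-P|$. The expectation of the final expression is at most $-|\mathcal Rz(s)|/\eta$.

For $e=z-z^*$, the mean value theorem gives $\mathcal Rz(s)=\mathbb E_s[k_1e(s)+k_2e(sa)]$, with gradients depending on $(s,a)$. If $|e|\le\eta Y$ at the successors of $s$, then

$$\mathbb E_s[-k_1]\,|e(s)|\le\eta\,\mathbb E_s[|k_2|Y']+|\mathcal Rz(s)|\le\eta\,\mathbb E_s[-k_1]\,Y(s).$$

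Backward induction gives $|e|\le(A+2)\eta$ everywhere. ∎

*Proof of Theorem 5.1(i).* For $\varepsilon\ge1$, output $0$. Otherwise use Algorithm 1.

**Step 1: Exact installments.** By (b), $\sum_a|W_j(s,a)|\le1$. Hence $|y_j|\le\phi$, and every $z_j$ is $D$-valued. The definition of $y_j$ says

$$\mathbb E_s[\partial_1k\;y_j(s)+\partial_2k\;y_j(sa)]=0,\tag{11}$$

with derivatives taken at $(z_j(s),z_j(sa))$. By (10), this implies

$$|\mathbb E_sy_j(sa)-y_j(s)|\le C\big(\sqrt{\mathcal Ez_j\,\mathcal Ey_j}+\mathcal Ez_j\big)(s).$$

Consequently $\mathbb E_sy_j(sa)^2-y_j(s)^2\ge\frac12\mathcal Ey_j(s)-C\mathcal Ez_j(s)$. Telescoping and Lemma C.1 give $[\mathcal Ey_j]\le C(1+[\mathcal Rz_j])$.

By (11), the first-order term of $\mathcal R(z_j+y_j/J)-\mathcal Rz_j$ vanishes. Taylor's formula with integral remainder and (c) give

$$|\mathcal Rz_{j+1}-\mathcal Rz_j|\le CJ^{-2}(\mathcal Ez_j+\mathcal Ey_j).$$

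Thus $1+[\mathcal Rz_{j+1}]\le(1+C/J^2)(1+[\mathcal Rz_j])$, with $C$ independent of $J$. Since $\mathcal Rz_0=0$, we obtain $[\mathcal Rz_J]\le e^{C/J}-1$. As $z_J=\zeta$ at terminal states, Lemma C.2 yields $\|z_J-z^*\|_\infty\le C/J$.

**Step 2: Sampling.** We show by induction that, for $\delta\le1/2$, any $z_j(s)$ can be estimated with mean absolute error at most $\delta$ using $(bT/\delta)^{C_j}$ evaluations. This is trivial for $j=0$.

An exact signed rollout has mean $y_j(s)$ and is bounded by $\phi$. By (10) and the Lipschitz gradient, $W_j(s,\cdot)$ changes in $\ell_1$ by at most $C$ times the largest change in $z_j$ at $s$ and its successors.

At each step of a rollout, use fresh estimates of these values with mean error $\delta'$, clipped to $D$. This rollout can be coupled to agree with the exact one except with probability $CT(b+1)\delta'$. Take $\delta'=c\delta/(bT)$ and average $O(\delta^{-2})$ independent rollouts. Together with one estimate of $z_j(s)$, this gives the claim for $j+1$.

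**Step 3: Output.** By Lemma B.2, $V_\alpha(s_0)$ lies between $R\sin(z^*(s_0)-\theta)$ and $R\sin(z^*(s_0)+\theta)$. Therefore

$$|V_\alpha(s_0)-R\cos\theta\sin\hat z|\le R\sin\theta+R\,|\hat z-z^*(s_0)|.$$

Since $R\sin\theta<\varepsilon$, Markov's inequality finishes the proof for a large constant $J$ and a small constant $\delta$. ∎

## D. The Lower Bound

Let $\alpha<1$ and $m=m(\alpha)$. In a *round*, each player in turn chooses among $\nu$ passes, all leading to the same next state, and one resignation, which loses immediately. A *corridor* is a sequence of rounds. Through (2), it maps the value at its exit to the value at its entrance.

**Lemma D.1 (Restoration).** *Let $v_0\in(0,1)$, and let $I\subset(0,1)$ be an open interval containing $m$. Some corridor maps $[v_0,1]$ into $I$ and $[-1,-v_0]$ into $-I$, whichever player moves first.*

*Proof.* A move of the player of type $\sigma$ maps $v$ to

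$$v-\sigma\,\frac{(1+\sigma v)e^{-(1+\sigma v)/\alpha}}{\nu+e^{-(1+\sigma v)/\alpha}}.$$

In either order, a round maps $v$ to $v+f(v)/\nu+O(\nu^{-2})$, uniformly on $[-1,1]$, where

$$f(v)=2e^{-1/\alpha}\cosh(v/\alpha)\,\big(\tanh(v/\alpha)-v\big).$$

The function $f$ is odd, positive on $(0,m)$, and negative on $(m,1]$. Its flow carries $[v_0,1]$ into a compact subset of $I$ at some integer time $\tau$. By uniform convergence of Euler's method, $\tau\nu$ rounds suffice when $\nu$ is large. ∎

*Proof of necessity in Theorem 5.2.* Suppose $\sin\theta<m$. Take $v_0=\sin\theta$ and $I\subset(\sin\theta,1)$. The exit values $\pm v_0$ are at angular distance $2\theta$, and the entrance values are farther apart. Some backup in the corridor therefore violates the implication. ∎

*Proof of Theorem 5.1(ii).* A binary choice between the values $m$ and $-m$ has value $\sigma m\tanh(m/\alpha)=\sigma m^2$. By continuity, there is an open interval $I\subset(\varepsilon,1)$ around $m$ with the following property. Any binary choice with inputs in $I\cup(-I)$ has a value of magnitude at least $m^2/2$, whose sign is that of the minimax choice.

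Take the corridor for $I$ and $v_0=m^2/2$. Insert a copy before every node, including the leaves, of an alternating binary tree of depth $2d$ with outcomes $\pm1$. Choose the first mover of each copy so that turns alternate. The resulting game has length $O(d)$ and bounded branching. By induction, $V_\alpha(s_0)$ lies in $I$ if the maximizer wins the original tree, and in $-I$ otherwise. The sign of an $\varepsilon$-estimate therefore identifies the winner.

Fix a pure strategy of the maximizer in the tree. Label the $2^d$ leaves consistent with it $+1$ and all others $-1$. Changing any one of the positive labels changes the winner. An estimator must therefore query each of these leaves with probability at least $1/3$, which costs at least $2^d/3$ evaluations in expectation.

Finally, label the leaves using an alternating quantified Boolean formula. The simulator is then a polynomial-size circuit, and the sign of the estimate decides the formula. This proves PSPACE-hardness. ∎

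# Part II: The Number of Updates

Write $\pi_\ell(a|s)\propto\mu(a|s)e^{\sigma(s)\ell(sa)}$ and $\Phi(\ell)=V^{\pi_\ell}$. From the uniform policy, (1) becomes

$$\ell_0=0,\qquad\ell_{n+1}=\frac{\beta_n\ell_n+\Phi(\ell_n)}{\beta_n+\alpha_n}.\tag{12}$$

## E. Above the Critical Temperature

Fix $B>1$. Given $\pi$, put $g=B-(V^\pi)^2$, and let $\hat\pi(a|s)\propto\pi(a|s)g(sa)$ at all nonterminal states, including chance states. Let $\operatorname{Var}_sf$ be the variance of $f(sa)$ under $\pi(\cdot|s)$. Define a norm by

$$\|f\|_\pi^2=\max_s\Big(f(s)^2+\mathbb E^{\hat\pi}\Big[\sum_t\operatorname{Var}_{S_t}f\ \Big|\ S_0=s\Big]\Big).$$

**Lemma E.1 (Policy evaluation).** *There is $r_0=r_0(B)\in(0,1/B)$ such that, if $\pi'(a|s)\propto\pi(a|s)e^{\sigma(s)f(sa)}$ and $\|f\|_\pi\le r_0$, then $\|V^{\pi'}-V^\pi\|_\pi\le B\|f\|_\pi$.*

*Proof.* Let $\delta=V^{\pi'}-V^\pi$ and $\eta=\|\delta\|_\infty$. At a state $s$, put $L=\pi'/\pi$ and take moments over successors under $\pi(\cdot|s)$. Then

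$$\delta(s)=\mathbb E[L\delta]+\operatorname{Cov}(L,V^\pi),\qquad g(s)=\mathbb Eg+\operatorname{Var}V^\pi.$$

Cauchy–Schwarz gives $\delta(s)^2/g(s)\le(\mathbb E[L\delta])^2/\mathbb Eg+\operatorname{Var}L$. We also have $\operatorname{Var}L\le e^{4r_0}\operatorname{Var}f$ and

$$(\mathbb E[L\delta])^2\le(\mathbb E\delta)^2+2\eta\,|\operatorname{Cov}(L,\delta)|\le\mathbb E\delta^2-(1-\eta)\operatorname{Var}\delta+\eta\operatorname{Var}L.$$

Since $B-1\le g\le B$, for $\eta<1$ these bounds combine to

$$\frac{\delta(s)^2}{g(s)}+\frac{1-\eta}B\operatorname{Var}_s\delta\le\sum_a\hat\pi(a|s)\frac{\delta(sa)^2}{g(sa)}+\Big(1+\frac\eta{B-1}\Big)e^{4r_0}\operatorname{Var}_sf.$$

Summing along a play of $\hat\pi$, with $\delta=0$ at terminal states, gives

$$\|\delta\|_\pi^2\le\frac{Be^{4r_0}}{1-\eta}\Big(1+\frac\eta{B-1}\Big)\|f\|_\pi^2.$$

Choose $\eta_0\in(0,1)$ and $r_0<\eta_0/B$ so that the coefficient is at most $B^2$ whenever $\eta\le\eta_0$. Then $\eta\le\eta_0$ implies $\eta\le Br_0<\eta_0$. Along the path $tf$, $0\le t\le1$, the quantity $\eta$ is continuous and starts at zero, so it never reaches $\eta_0$. ∎

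**Lemma E.2 (Change of measure).** *Let $\pi'(a|s)\propto\pi(a|s)\exp f_s(V^\pi(sa))$, where each $f_s$ is $\Lambda$-Lipschitz on $[-1,1]$. Then $[\cdot]_\pi$ and $[\cdot]_{\pi'}$ agree up to a factor depending only on $\Lambda$.*

*Proof.* The two one-step KL divergences sum to $\operatorname{Cov}(\pi'/\pi,f_s(V^\pi))\le C\operatorname{Var}_sV^\pi$. Since $V^\pi$ is a martingale in $[-1,1]$, we have $[\operatorname{Var}V^\pi]_\pi\le1$. Hence the laws of a play from any state satisfy $D_{\rm KL}(P^\pi\|P^{\pi'})\le C$. By data processing, every event of $P^\pi$-probability at least $1/2$ has $P^{\pi'}$-probability at least some $p=p(\Lambda)>0$.

Suppose $[u]_\pi=1$, so that $|u|\le1$. By Markov's inequality, the event $\sum_t|u(S_t)|\le2$ has $P^{\pi'}$-probability at least $p$ from every state. Restarting when the running sum first exceeds $2$ gives $[u]_{\pi'}\le3+(1-p)[u]_{\pi'}$. Thus $[\cdot]_{\pi'}\le(3/p)[\cdot]_\pi$.

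Applied to $\operatorname{Var}V^\pi$, this bounds $D_{\rm KL}(P^{\pi'}\|P^\pi)$. The same argument then gives the reverse comparison. ∎

*Proof of Theorem 5.3(i).* **Step 1: Comparable norms.** Define $B\in(1,\alpha)$ by $\rho=(\beta+B)/(\beta+\alpha)$. For $0\le j\le J$, let $h_j=j/(\alpha J)$. Let $V_j$ be the limit value at inverse temperature $h_j$, and put $\ell_j^*=h_jV_j$. Write $\|\cdot\|_j$ for the norm of the policy $\pi=\pi_{\ell_j^*}$.

Lemma E.2 applies to this policy with both $\pi'=\mu$ and $\pi'=\hat\pi$. One-step variances under $\pi$ and $\mu$ are comparable, since $e^{-2}\le\pi/\mu\le e^2$. Hence there is $\Gamma=\Gamma(B)\ge1$ with

$$\|\cdot\|_i\le\Gamma\|\cdot\|_j,\qquad\|V_j\|_j\le\Gamma\qquad\text{for all }i,j.$$

**Step 2: Consecutive limits are close.** Put $d=\Gamma/((\alpha-B)J)$, and choose $J$ so that $\Gamma d\le r_0/2$. For $\|\ell-\ell_j^*\|_j\le d$, Lemma E.1 gives

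$$\|h_{j+1}\Phi(\ell)-\ell_j^*\|_j\le\frac B\alpha d+\frac\Gamma{\alpha J}=d.$$

By backward induction, $T+1$ iterations of $h_{j+1}\Phi$ reach $\ell_{j+1}^*$ from any starting point. Therefore $\|\ell_{j+1}^*-\ell_j^*\|_j\le d$.

**Step 3: Following the limits.** Choose $N$ with $\Gamma\rho^N\le1/2$. We claim that block $j$ starts within $r_0$ of $\ell_j^*$ in $\|\cdot\|_j$. For $j=1$, this follows from $\ell_0=\ell_0^*$ and Step 2.

By (12) and Lemma E.1, each update in block $j$ multiplies that distance by at most $(\beta+B)/(\beta+1/h_j)\le\rho$. The next block therefore starts at distance at most $\Gamma(\rho^Nr_0+d)\le r_0$, which proves the claim. In the last block, Lemma E.1 bounds the value error by $Br_0\rho^{\,n-(J-1)N}\le\rho^{\,n-JN}$. ∎

## F. Below the Critical Temperature

*Proof of Theorem 5.3(ii).* Take the corridor of Lemma D.1 with $v_0=3m/4$ and $I=(3m/4,1)$. Concatenate as many copies as fit in $T$ moves, and end with outcome $+1$ in one game and $-1$ in the other. The two limit values at the root differ by more than $3m/2$.

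By (12), $|\ell_n|\le1/\alpha$. Every resignation thus has probability at least $p=e^{-2/\alpha}/(\nu+1)$. Let $d_n(i)$ and $e_n(i)$ be the absolute differences, between the two games, of $V^{\pi_n}$ and $\ell_n$ at the state $i$ moves before the end.

The logits of the resignations agree in the two games, and the logistic function is $\frac14$-Lipschitz. Hence

$$d_n(i)\le(1-p)\,d_n(i-1)+\tfrac12e_n(i-1),\qquad e_{n+1}(i)\le\max\{e_n(i),\,d_n(i)/\alpha\}.$$

Starting from $d_n(0)=2$ and $e_0=0$, induction on $n$ and $i$ gives

$$\max\{d_n(i),\,e_n(i)/p\}\le2(\alpha p)^{-n}(1-p/2)^i.$$

For a small $c>0$, large $T$ and $n\le cT$, the two current root values therefore differ by less than $m/2$. At least one of them is more than $m/2$ from its limit. ∎
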